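# Word learning and the first surviving meaning: a short proof of the Blythe–Smith–Smith criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

A word learner may have infinitely many wrong meanings to discard before the right one stands alone. Blythe, Smith and Smith showed that an ideal cross-situational learner manages this in finite time exactly when the summed *residual plausibility* of the wrong meanings tends to zero. We give a short proof of this theorem, allowing arbitrary correlations within and between episodes. Sorting unsuccessful learners by the first wrong meaning they retain shows that the summed plausibility lies between the probability of failure and the odds of failure. Both directions of the criterion follow from this one observation, without infinite products, logarithms, series expansions or induction.

## 1. Word learning and the elimination of meanings

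Children acquire tens of thousands of words (Bloom, 2000), although the occasion on which a word is heard seldom settles what it means. Indeed, on a common reading of Quine (1960), any one occasion leaves infinitely many interpretations open. *Cross-situational learning* offers a way forward: the learner compares occasions, and keeps only the meanings that fit all of them (Siskind, 1996). When can this process be expected to finish?

For finite sets of meanings, Blythe et al. (2010) calculated how long it takes to acquire a large lexicon in this way. The analysis has since been extended to nonuniform meaning distributions and mutual exclusivity (Reisenauer et al., 2013), and to learners who forget (Holehouse and Blythe, 2018). An infinite set of meanings raises a further difficulty, since each wrong meaning may eventually be discarded without there being a time by which all have been. Blythe et al. (2016) resolved this difficulty with a necessary and sufficient condition for learning in finite time.

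In this paper we simplify the proof of their theorem. The idea is to record just one fact about a learner who has not yet learnt the word, namely the first wrong meaning on their list of candidates. We review the existing arguments in Section 2, set out the model in Section 3, and state the results in Section 4. The complete proof of the criterion is in Appendix A, and uses only the definition of conditional probability and the additivity of probabilities.

## 2. Earlier arguments: from products to sums

Blythe et al. (2016) first express the probability of having learnt the word as an infinite product. They then take its logarithm, expand this as a double series, and exchange the order of summation. Sufficiency follows by bounding each inner sum and resumming the outer one. Necessity uses a different estimate, with separate cases for convergent and divergent series.

Classical inequalities already allow a shorter argument. For numbers $x_1,\dots,x_M$ in $[0,1]$, Weierstrass's inequalities (see Bromwich, 1908) give

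$$
1-\sum_{m=1}^M x_m\;\le\;\prod_{m=1}^M(1-x_m)\;\le\;\Big(1+\sum_{m=1}^M x_m\Big)^{-1}.
$$

The first is usually proved by induction. The second comes from $(1-x)(1+x)\le1$ and an expansion of $\prod_m(1+x_m)$, and can be replaced by an appeal to $1-x\le e^{-x}$. One can therefore derive the product formula, establish a lower bound for products, establish an upper bound, and let $M\to\infty$. This is the simplest earlier route of which we are aware. A passage from products to sums also underlies the closest result in probability theory, the counterpart of the Borel–Cantelli lemma due to Bruss (1980); see Biró and Curbelo (2020, Lemma 3.1). In the present setting, that result determines when the probability of learning is zero.

The argument below does not pass through a product. Its ingredients are nevertheless familiar. Splitting a union according to the first event that occurs is a textbook device, and the probabilistic form of telescoping. The relation between a probability, a hazard and a survival function, which appears below as Eq. (A.1), is basic to survival analysis (e.g. Kalbfleisch and Prentice, 2002). We claim no novelty for these tools, or for the resulting bounds, which are equivalent to those of Weierstrass. Our contribution is to apply the tools directly to the learner, so that a single estimate proves both directions of the theorem.

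## 3. Model of the learner

We adopt the model of Blythe et al. (2016). A word has one *target meaning* and countably many *incidental meanings*, labelled $m=1,2,\dots$ in any fixed order. In each episode $t=1,2,\dots$ the learner hears the word and infers a random set of meanings, subject to two assumptions.

**Assumption 1:** The inferred set always contains the target meaning.

**Assumption 2:** Each incidental meaning is absent from the inferred set with positive probability.

The joint distribution of the inferred sets is otherwise arbitrary. Meanings may be correlated within an episode or across episodes, and their probabilities may change over time.

Let $\mathcal K(t)$ be the set of incidental meanings present in all of the first $t$ episodes. By Assumption 1, the target is the only remaining candidate exactly when $\mathcal K(t)$ is empty. The probability that the word has been learnt by time $t$ is therefore

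$$
L(t)=\Pr[\mathcal K(t)=\emptyset].
$$

Assumption 2 will not be needed in the proof.

## 4. Formal conditions for a finite learning time

### 4.1. Residual plausibility and the odds of failure

For $0<\epsilon<1$, the *learning time* $t^*(\epsilon)$ is the first $t$ with $L(t)\ge1-\epsilon$, and is infinite if there is no such $t$. The word is *learnt in finite time* if $t^*(\epsilon)<\infty$ for every such $\epsilon$. Since $\mathcal K(t)$ can only shrink, $L(t)$ is nondecreasing, so this is the same as requiring $L(t)\to1$.

Write $\mathcal F_m=\{1,\dots,m\}$, with $\mathcal F_0=\emptyset$. The *residual plausibility* of meaning $m$ is

$$
p_m(t)=\Pr\big[\,m\in\mathcal K(t)\;\big|\;\mathcal F_{m-1}\cap\mathcal K(t)=\emptyset\,\big], \tag{1}
$$

i.e. the chance that $m$ survives, among learners who have discarded all the meanings before it. If the conditioning event has probability zero, $p_m(t)$ may be given any value in $[0,1]$, and the results hold for every such choice. We denote the total residual plausibility, which may be infinite, by

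$$
S(t)=\sum_{m=1}^\infty p_m(t).
$$

The theorem of Blythe et al. (2016) consists of the formula

$$
L(t)=\prod_{m=1}^\infty\,[1-p_m(t)] \tag{2}
$$

and the criterion that **the word is learnt in finite time if and only if**

$$
\lim_{t\to\infty}S(t)=0. \tag{3}
$$

In Appendix A we obtain the criterion by showing that, at every time $t$,

$$
1-L(t)\;\le\;S(t)\;\le\;\frac{1-L(t)}{L(t)}, \tag{4}
$$

where the right-hand side is read as $+\infty$ if $L(t)=0$. The formula (2) plays no part in this argument, and is derived separately in Appendix B.

To interpret (4), imagine a large population of learners, and assign each unsuccessful learner to the first incidental meaning they retain. Every unsuccessful learner is then counted exactly once. The residual plausibility of $m$ is the number of learners assigned to $m$, divided by the number who have discarded all earlier meanings. This second group contains all the successful learners, and is contained in the whole population. Dividing by the whole population instead, and summing over $m$, gives the probability of failure. Dividing by the number of successful learners gives the odds of failure.

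### 4.2. Learning times for independent inferences

The bounds (4) also recover the two principal examples of Blythe et al. (2016). Suppose that meaning $m$ is inferred with probability $a_m$, independently across meanings and episodes, so that $p_m(t)=a_m^t$.

For the power law $a_m=cm^{-\gamma}$, with $0<c<1$ and $\gamma>0$, we have $S(t)=c^t\sum_m m^{-\gamma t}$. This is always at least $c^t$, and is at most $2c^t$ once $t\ge2/\gamma$. By (4), the condition $S(t)\le\epsilon$ is sufficient for $L(t)\ge1-\epsilon$, while $S(t)\le\epsilon/(1-\epsilon)$ is necessary. Hence

$$
\frac{\ln[\epsilon/(1-\epsilon)]}{\ln c}\;\le\;t^*(\epsilon)\;\le\;\left\lceil\max\left\{\frac2\gamma,\;\frac{\ln(\epsilon/2)}{\ln c}\right\}\right\rceil . \tag{5}
$$

The word is thus learnt in finite time, and $t^*(\epsilon)\sim\ln\epsilon/\ln c$ as $\epsilon\to0$. This includes the case $\gamma\le1$, in which the expected number of meanings inferred per episode is infinite.

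For logarithmic decay, $a_m=c\ln2/\ln(m+1)$, we have $a_m^t\ge1/m$ for each fixed $t$ and all sufficiently large $m$. Thus $S(t)=\infty$, and the upper bound in (4) forces $L(t)=0$ at every finite time.

## 5. Discussion

The proof shows why the criterion holds whatever the correlations. Correlations between episodes do not enter because (4) concerns a single time. Correlations between meanings do not enter because, however many meanings survive together, only one of them is first. Relabelling the meanings can change $S(t)$, but leaves both bounds in (4) unchanged, and so cannot affect whether (3) holds.

The saving over the routes in Section 2 comes from leaving the probability of the conditioning event in (1) uncalculated. Those routes evaluate it as a product, and then need two inequalities to return from products to sums. For the criterion it is enough to know that this probability lies between $L(t)$ and $1$. Working with logarithms does yield the tighter intermediate bound $S(t)\le-\ln L(t)$, but this agrees with (4) to first order in $1-L(t)$ and gives the same criterion.

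## 6. Conclusions

We have proved the finite-time learning theorem of Blythe et al. (2016) in its full generality by following a single random variable, the first surviving incidental meaning. The total residual plausibility lies between the probability and the odds that the word is still unlearnt, and so it vanishes exactly when they do.

## Appendix A. Derivation of the criterion

Fix $t$, and let $N$ be the smallest element of $\mathcal K(t)$, with $N=\infty$ if $\mathcal K(t)$ is empty. The conditioning event in (1) is $\{N\ge m\}$, so

$$
\Pr[N=m]=p_m(t)\,\Pr[N\ge m]. \tag{A.1}
$$

(If $\Pr[N\ge m]=0$, both sides vanish.) Since $L(t)=\Pr[N=\infty]\le\Pr[N\ge m]\le1$, we have

$$
L(t)\,p_m(t)\;\le\;\Pr[N=m]\;\le\;p_m(t). \tag{A.2}
$$

Now sum over $m=1,2,\dots$. The middle terms add up to $\Pr[N<\infty]=1-L(t)$, which gives (4).

If $S(t)\to0$, the first inequality in (4) gives $L(t)\to1$. If $L(t)\to1$, the second gives $S(t)\to0$. Hence the word is learnt in finite time if and only if (3) holds. ∎

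## Appendix B. The product formula

For completeness we derive (2), by the same chain-rule argument as Blythe et al. (2016). Subtracting (A.1) from $\Pr[N\ge m]$ gives

$$
\Pr[N\ge m+1]=[1-p_m(t)]\,\Pr[N\ge m].
$$

Since $\Pr[N\ge1]=1$, it follows that $\Pr[N>M]=\prod_{m=1}^M[1-p_m(t)]$. As $M\to\infty$, the events $\{N>M\}$ decrease to $\{N=\infty\}$, which has probability $L(t)$. This proves (2). ∎
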